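\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem,tikz}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{itemsep=0.1cm,label=\upshape(\alph*)}
\numberwithin{equation}{subsection}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem{Corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\f}[1]{\mathsf{#1}}
\begin{document}
\title{Hard unknots that survive pass moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct unknot diagrams with $n$ crossings whose crossing count cannot drop below $n$ before it has risen by a constant times $\sqrt n$, even if overpasses and underpasses of any length may be picked up and put down anywhere. The barrier survives flypes and a constant times $\sqrt n$ crossing changes, and it occurs for every knot type.
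\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We build unknot diagrams that trap every search made of Reidemeister moves, strand pickup and a bounded amount of inflation.

\subsection{Motivation}

Practical knot simplifiers use more than Reidemeister moves. Their main tool is the \emph{pass move}, called \texttt{pickup} in \texttt{SnapPy} \cite{SnapPy}: lift a strand that runs over everything it meets and lay it down along a better route. One such move can jump across an arbitrarily large part of the diagram, and the crossings it would have made on the way are never paid for. When the simplifier is stuck, it inflates the diagram and tries again.

The unknotter of Dranowski, Kabkov and Tubbenhauer \cite{DKT} learns how to schedule these operations. It succeeds in about $95\%$ of its runs on the very hard unknots of \cite{Applebaum}. Together with crossing changes, the same operations produce their bounds on unknotting numbers. One would like to know whether the failures of such a search are only a matter of scheduling. Would a perfect policy, with a fixed allowance of extra crossings, untangle every unknot? Cantarella, Schumacher and Shonkwiler raise the case of allowance zero \cite[Section~1]{CSS}: is there always a weakly decreasing sequence of pass moves?

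We show that no fixed allowance is enough.

\subsection{Contributions}

We give explicit unknot diagrams $D_N$ with $n=816N^2$ crossings. Below, $m$ is a small fixed multiple of $\sqrt n$. The precise statement is Theorem~\ref{thm:main}.
\begin{itemize}
\item \textit{A barrier for pass moves.} Every sequence of Reidemeister moves and pass moves from $D_N$ to a smaller diagram goes through a diagram with more than $n+m$ crossings. The order $\sqrt n$ is sharp for these diagrams.
\item \textit{More moves do not help.} The barrier remains if we allow flypes, and even arbitrary isotopies of any tangle that has at most $m$ ends and at most two thirds of the crossings. If we also allow $j\leq m$ crossing changes, at least $n-2j$ crossings remain.
\item \textit{Every knot and every policy.} The same holds for suitable diagrams of any knot. For any fixed horizon and action cap, there are unknots on which no policy for the unknotter saves even one crossing.
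\end{itemize}

Hard unknots go back to Goeritz \cite{Goeritz}, and Ochiai drew unknots with no shortening pass move \cite{Ochiai}. For Reidemeister moves alone, Burton et al.\ certified examples that need three extra crossings \cite{Burton}. Further hard examples, found with \texttt{SnapPy}'s simplifier and certified by exhaustive search, appear in \cite{HardTri}. Lunel, de Mesmay and Spreer proved that splitting a link by Reidemeister moves can take $\Omega(\sqrt n)$ extra crossings \cite{LMS}. In their diagrams a single pass move frees the split component. The folklore conjecture for the unknot that they record \cite[Conjecture~1.1]{LMS} is contained in our theorem. Vernitski constructed trivial braids that resist monotone simplification by moves on boundedly many strands \cite{Vernitski}. In the other direction, $O(n^2)$ extra crossings always suffice for the unknot \cite{Dynnikov,Lackenby}. We know of no earlier lower bound that allows pass moves and grows with the size of the diagram.

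Two ingredients of the construction are old. Twists that cancel across a tangle are the mechanism of \cite{Goeritz,KL}, and thickening a hard example by parallel strands is suggested by the constructions discussed in \cite[Section~4]{Burton}. What defeats pass moves is that we thicken two strands by different amounts.

\subsection{How to read this paper}

Section~\ref{sec:background} fixes the moves. Section~\ref{sec:family} constructs $D_N$, states the theorem and shows that the passes of $D_N$ have no shortcuts. Section~\ref{sec:close} shows that a diagram which roughly resembles $D_N$, and has few spare crossings, resembles it closely. Section~\ref{sec:count} combines the two facts in an induction over the moves. No computer search is used.

\section{Background and notation}\label{sec:background}

\subsection{Diagrams and moves}\label{subsec:moves}

Knot diagrams are oriented and lie on the oriented sphere $S^2$. We write $c(E)$ for the number of crossings of a diagram $E$.

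An \emph{overpass} is an arc of the knot that contains no undercrossing and has its ends away from the crossings. A \emph{pass move} replaces an overpass by any simple arc with the same ends, drawn transversely above the rest of the diagram. The same operation on an underpass, drawn below, is also a pass move. The new arc may have more crossings than the old one.

Suppose that a disc contains at most two thirds of the crossings, and that its boundary meets the diagram transversely in $w$ points. A \emph{disc move} of \emph{width} $w$ replaces the tangle in this disc by any diagram of a tangle isotopic to it relative to the boundary. For both kinds of move, only the diagrams before and after the move are counted.

On a diagram with at least six crossings, a Reidemeister move is a disc move of width at most six. A flype is a disc move of width four, possibly followed by turning the whole diagram over, since we may flip the smaller of the two tangles. Turning a diagram over preserves the crossing count and the set of allowed moves, so we can ignore it.

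\subsection{The dual surface}

Given a diagram $D$ with $n$ crossings, take a unit square around each crossing and glue two sides whenever an edge of $D$ joins them. The result is a sphere $\Sigma$, in which a face of $D$ with $k$ sides becomes a vertex surrounded by $k$ squares. We measure lengths by the $\ell^1$-norm in each square and write $d$ for the resulting distance.

The knot runs along the midlines of the squares. We parametrize it at unit speed as $D\colon\T\to\Sigma$, where $\T=\R/2n\Z$, so that it meets crossings at the integers. These integers are the \emph{visits}. We identify a crossing of any parametrized diagram with the ordered pair
\[
(s,t)=(\text{parameter of the overstrand},\ \text{parameter of the understrand}).
\]

\section{A family of cabled unknots}\label{sec:family}

\subsection{A trivial tangle}\label{subsec:tangle}

Let $h_i$ and $v_i$ be the horizontal and vertical twists with $|i|$ crossings. Their overstrands have positive slope if $i>0$ and negative slope if $i<0$. Write $+$ for placing tangles from left to right and $*$ for stacking them from top to bottom. Put
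\[
T_1=v_4*(v_5+h_4),\qquad T_2=(h_{-4}+T_1+h_4)*v_{-4},\qquad H=(h_{-4}+T_2)*v_{-5},
\]
see Figure~\ref{fig:H}. Let $H'$ be $H$ rotated in space by $180^\circ$ about its horizontal axis, and put $G=H*H'$. The tangle $G$ has $68$ crossings.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,minimum size=8mm,inner sep=0pt,font=\small},
heavy/.style={line width=2pt,rounded corners=3pt},
light/.style={line width=.6pt,rounded corners=3pt}]
\node[box] (t1) at (4.7,1.1) {$v_5$};
\node[box] (t2) at (6.5,1.1) {$h_4$};
\node[box] (t3) at (5.6,2.8) {$v_4$};
\node[box] (t4) at (8.8,2) {$h_4$};
\node[box] (t5) at (2.4,2) {$h_{-4}$};
\node[box] (t6) at (5.6,-.9) {$v_{-4}$};
\node[box] (t7) at (0,.5) {$h_{-4}$};
\node[box] (t8) at (3.6,-2.5) {$v_{-5}$};
\draw[heavy] (-.9,3.6) node[above]{$\alpha$}--(-.9,1.4)--(t7.north west);
\draw[heavy] (t7.north east)--(1.6,2.8)--(t5.north west);
\draw[heavy] (t5.north east)--(3.9,3.5)--(4.9,3.5)--(t3.north west);
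\draw[heavy] (t3.south west)--(4,2)--(t1.north west);
\draw[heavy] (t1.south east)--(5.6,.4)--(t2.south west);
\draw[heavy] (t2.south east)--(7.2,.4)--(t4.south west);
\draw[heavy] (t4.south east)--(9.6,1.2)--(8,-.1)--(6.4,-.1)--(t6.north east);
\draw[heavy] (t6.south east)--(6.4,-1.8)--(4.3,-1.8)--(t8.north east);
\draw[heavy] (t8.south west)--(2.8,-3.3);
\draw[light] (9.9,3.6) node[above]{$\beta$}--(9.9,3.1)--(t4.north east);
\draw[light] (t4.north west)--(7.3,3.5)--(6.3,3.5)--(t3.north east);
\draw[light] (t3.south east)--(7.2,2)--(t2.north east);
\draw[light] (t2.north west)--(5.6,1.7)--(t1.north east);
\draw[light] (t1.south west)--(4,.4)--(t5.south east);
\draw[light] (t5.south west)--(1.6,1.2)--(3.2,-.1)--(4.8,-.1)--(t6.north west);
\draw[light] (t6.south west)--(4.9,-1.5)--(2,-1.5)--(t7.south east);
\draw[light] (t7.south west)--(-.8,-.3)--(.8,-1.8)--(2.9,-1.8)--(t8.north west);
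\draw[light] (t8.south east)--(4.4,-3.3);
\node at (2.4,3.5) {$\f T$};\node at (-.6,-1.8) {$\f L$};\node at (8.6,-1.2) {$\f R$};
\node at (5.6,1.1) {$\f a$};\node at (5.6,2.05) {$\f b$};\node at (3.7,2.4) {$\f c$};
\node at (7.5,2.4) {$\f d$};\node at (3,.7) {$\f e$};\node at (2.6,-.6) {$\f f$};
\node at (.5,-.8) {$\f g$};
\end{tikzpicture}
\caption{The upper half $H$ of $G$. The strand $\alpha$ is thick and $\beta$ is thin.}
\label{fig:H}
\end{figure}

Two full rotations of a tangle $T$ give $h_{-4}+T+h_4\cong T$ and $v_4*T*v_{-4}\cong T$. Hence $T_2\cong v_5+h_4$ and $H\cong v_5*v_{-5}$. Thus $G$ is isotopic, relative to its boundary, to two vertical strands. Call the left one $\alpha$ and the right one $\beta$.

The following facts can be read off from the figure.
\begin{itemize}
\item Every crossing is between $\alpha$ and $\beta$.
\item The faces $\f a,\dots,\f g$ have $6,6,10,6,14,6,6$ sides. Apart from these and their copies in $H'$, every inner face of $G$ is an alternating bigon in a twist. The outer faces $\f T,\f L,\f B,\f R$ (top, left, bottom, right) touch $13,12,13,20$ crossings.
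\item Name an edge by its two faces. The edges of $H$ outside the twists, other than the two bottom ends, are
\[
\alpha\colon\ \f{TL},\f{Tf},\f{Tc},\f{bc},\f{ea},\f{ed},\f{eR},\f{gR},\qquad
\beta\colon\ \f{TR},\f{Td},\f{bd},\f{ba},\f{ec},\f{ef},\f{gf},\f{gL}.
\]
Each bigon has one edge on each strand. The dual graph of $G$ is simple and bipartite.
\item The nonalternating edges are those joining twists of opposite signs. They are $\f{Tc}$, $\f{eR}$, $\f{ec}$ and their copies in $H'$.
\end{itemize}

\subsection{The family}\label{subsec:family}

Let $N$ be a positive multiple of ten. Replace $\alpha$ by $3N$ and $\beta$ by $2N$ parallel strands in the plane, and call the result $G_N$. Neither $\alpha$ nor $\beta$ crosses itself, so both have blackboard framing zero. Therefore $G_N$ is isotopic to $5N$ vertical strands.

Identify the boundary circle of $G_N$ with $\R/10N\Z$, with the ends at the half-integers and with $\f L,\f B,\f R,\f T$ at $0,3N,5N,7N$. The tangle joins $z$ to $-z$. Now glue two copies of $G_N$ along their boundaries by
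\[
z\longmapsto N+1-z.
\]
This is the diagram $D_N$. It has $n=2\cdot68\cdot6N^2=816N^2$ crossings. We call the gluing circle the \emph{equator}.

A strand entering the first copy at $z$ next enters it at $z+2(N+1)$. Since $N+1$ is coprime to $5N$, there is only one component. Straightening both copies removes all crossings, so $D_N$ is a diagram of the unknot.

\begin{Theorem}\label{thm:main}
There is $\varepsilon>0$ such that the following holds for all large multiples $N$ of ten, with $n=816N^2$ and $m=\lfloor\varepsilon N\rfloor$. Let $E_0$ be $D_N$, or its connected sum with any knot diagram. Let $E_0,E_1,\dots,E_l$ be diagrams with at most $n+m$ crossings, each obtained from the previous one by a pass move, a disc move of width at most $m$, or a crossing change. If the number $j$ of crossing changes is at most $m$, then
\[
c(E_l)\geq n-2j.
\]
\end{Theorem}

By Section~\ref{subsec:moves}, Reidemeister moves and flypes are included. The number $l$ of moves is unrestricted.

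\begin{Corollary}
Fix the horizon $T$ and the action cap $\kappa_{\max}\geq1$ of the unknotter in \cite[Section~3]{DKT}. For large $N$, no trajectory from $D_N$ reaches a diagram with fewer than $n$ crossings, whatever the policy and the random choices.
\end{Corollary}
\begin{proof}
The macro-actions described there consist of Reidemeister moves and pass moves. Only \texttt{backtrack} adds crossings, at most $2\kappa_{\max}$ per call. Take $m\geq2\kappa_{\max}T$ and $j=0$.
\end{proof}

\begin{Remark}
The order of $m$ is best possible for $D_N$. As $G$ is trivial, a parallel copy of $\alpha$ on the side of $\f L$ can be isotoped into the face $\f L$ while $G$ stays fixed. Use this one isotopy on each of the $3N$ copies of $\alpha$ in turn, in both halves of $D_N$. This untangles $D_N$ by Reidemeister moves with $O(N)$ extra crossings.
\end{Remark}

\begin{Remark}
We do not compute $\varepsilon$. The theorem concerns the listed moves only. It says nothing about recognition by invariants or triangulations, or about the geometric re-embedding of \cite{CSS}.
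\end{Remark}

From now on $D=D_N$ and $\Sigma$ is its dual surface. Constants in $O(\cdot)$ are absolute. We write $r\ll N$ if $r/N$ is below a sufficiently small absolute constant.

\subsection{Blocks, hubs and charts}\label{subsec:charts}

Each crossing of either copy of $G$ becomes a $3N\times2N$ rectangle in $\Sigma$, called a \emph{block}. The corners of blocks are the \emph{hubs}. They correspond to the faces of the two copies of $G$, and all other faces of $D$ are quadrilaterals. The eight hubs on the equator are at least $N-1$ apart along it. So an outer face of one copy continues between two parallel strands of the other copy, and gains two sides. Every hub is therefore either a bigon or \emph{large}, which means that it has between $6$ and $22$ sides. No side of a block joins two bigons.

Two passages through a block cross at most once. This gives a bound that we use several times:
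\begin{equation}\label{eq:few}
\text{two arcs of $D$ of length $O(N)$ cross each other $O(1)$ times.}
\end{equation}

A \emph{cone} of radius $J$ is a disc in $\Sigma$ formed by $k$ copies of $[0,J]^2$, the \emph{quadrants}, glued cyclically around a vertex. Here $k=2$ or $4\leq k\leq22$. We use coordinates $\xi_i$ for $i\in\Z/k\Z$. On the $i$th quadrant $\xi_i$ and $\xi_{i+1}$ are the usual coordinates, and the others vanish. For $k\geq4$ the distance within the cone is $\sum_i|\xi_i-\xi_i'|$. For $k=2$ the cone is $[-J,J]^2/\pm1$.

The knot meets a cone in the \emph{chords} $\{\xi_i=u\}$, where $u$ is a half-integer. We call $i$ the \emph{type} and $u$ the \emph{index} of the chord. Two chords cross exactly when their types differ by one. They cross once if $k\geq4$. If $k=2$ they cross twice, and each is on top once because the bigons of $G$ alternate. The \emph{core} of a cone is the concentric cone of radius $J/4$. A chord is \emph{inner} if it meets the core.

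For $J\leq N/3$ there is a cone of radius $J$ about every hub. There is also a \emph{flat} one, with $k=4$, about every vertex more than $2J$ from all hubs, since such a square lies in one block or two adjacent blocks. Thus for $1\leq\delta\ll N$, every ball of radius $\delta$ lies in the core of a cone whose radius is at least $100\delta$ and is $O(\delta)$.

The \emph{charts} are the cones of radius $\lfloor N/3\rfloor$ about the hubs and the flat cones of radius $\lfloor N/200\rfloor$. Every ball of radius $N/1000$ lies in the core of a chart. The chart can be taken flat unless the center of the ball is within $N/50$ of a hub.

\subsection{Why no pass has a shortcut}

A \emph{pass of $D$} is an interval of $\T$ with half-integer ends that covers a maximal sequence of consecutive overcrossings or of consecutive undercrossings. It consists of whole passages through blocks, so its length is at least $2N$.

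\begin{Proposition}\label{prop:taut}
Every pass of $D$ has length at most $6N$. If $[s,s']$ lies in a pass, then $d(D(s),D(s'))=s'-s$, and every $z\in\Sigma$ satisfies
\[
d\bigl(z,D([s,s'])\bigr)=O\bigl(d(D(s),z)+d(z,D(s'))-(s'-s)\bigr).
\]
\end{Proposition}

We reduce this to a short check in the dual graph of $G$. Let $X$ be one half of $\Sigma$, shrunk by the factor $N$. It is a disc made of $68$ rectangles and does not depend on $N$. The sides of the rectangles form the dual graph $\Gamma$ of $G$, where edges dual to $\alpha$ have length $3$ and edges dual to $\beta$ have length $2$.

The rectangles along one strand of $G$ unroll to a strip, its \emph{band}. The two long edges of the strip are its \emph{banks}. A path in $\Gamma$ \emph{turns} if it passes from one side of a rectangle to an adjacent side of the same rectangle. All paths in this subsection are piecewise linear.

\begin{Lemma}\label{lem:skeleton}
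Let $\gamma$ be a shortest path in $X$ between two points of $\Gamma$. Then $\gamma$ lies in $\Gamma$, or $\gamma$ runs in one band without touching its banks, or some shortest path with the same ends lies in $\Gamma$ and turns.
\end{Lemma}
\begin{proof}
Suppose that $\gamma$ enters the interior of a rectangle from a side $e$. Follow it in the band that crosses $e$ until it next meets a bank. This piece is monotone in both coordinates of the strip. It therefore has the same length as the path along $e$ and then along that bank, and this path turns. Make the replacement and continue.

We end with a path in $\Gamma$, except possibly for a last piece that enters a band and never reaches a bank. In that case, follow the path in this band backwards from its end. If it reaches a bank, one more replacement finishes the proof. Otherwise all of $\gamma$ runs in the band and avoids the banks.
\end{proof}

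\begin{proof}[Proof of Proposition~\ref{prop:taut}]
A \emph{run} is a maximal sequence of consecutive rectangles of a band in which its strand is always over or always under. A \emph{lane} is a segment parallel to the banks that crosses a run from end to end. The two banks of a run count as lanes.

\smallskip\noindent\textit{Step 1: a lane is the only shortest path in $X$ between its ends.}
Let the run have length $\ell$ and width $w$. It suffices to check two conditions in $\Gamma$.
\begin{enumerate}
\item Each bank of the run is the only shortest path between its ends.
\item Diagonally opposite corners of the run have distance greater than $\ell-w$.
\end{enumerate}
Indeed, a path in $\Gamma$ between the ends of a lane is then longer than $\ell$, unless the lane is a bank and the path is that bank. A bank does not turn, since its edges are all dual to the same strand. So Lemma~\ref{lem:skeleton} leaves only the lane itself.

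For a run of one rectangle we have $\ell\leq3$, and both conditions hold because $\Gamma$ is simple and its edges have length at least two. The other runs consist of the two rectangles at a nonalternating edge. Write $[\f{pq}]$ for a bigon with neighbors $\f p$ and $\f q$. Up to the symmetry between $H$ and $H'$, these runs are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
edge & $\ell$ & $w$ & one bank & the other bank\\
\midrule
$\f{Tc}$ & $4$ & $3$ & $[\f{Te}],\ \f T,\ \f d$ & $\f e,\ \f c,\ [\f{cd}]$\\
$\f{eR}$ & $4$ & $3$ & $[\f{Te}],\ \f e,\ \f f$ & $\f T,\ \f R,\ [\f{fR}]$\\
$\f{ec}$ & $6$ & $2$ & $[\f{Te}],\ \f e,\ \f a$ & $\f T,\ \f c,\ [\f{ca}]$\\
\bottomrule
\end{tabular}
\end{center}
In the first two rows, (b) holds since $\ell-w=1$. A competitor in (a) would consist of two edges of length $2$. But each bank has a bigon at one end, and a bigon has only one such edge. This is where the unequal widths are used.

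In the last row, a competitor in (a) has an even number of edges, hence two. It would use the other edge at the bigon, and so needs an edge from $\f T$ to $\f a$. There is none. Both diagonals are at odd graph distance and neither is an edge, so they have length at least $6$. This gives (b).

\smallskip\noindent\textit{Step 2: a lane that ends on an end of its band is the only shortest path from its other end to $\partial X$.}
The runs at the ends $\f{TL}$ and $\f{TR}$ are single rectangles. At $\f{TL}$ the banks have length $2$ and join $\f g$ to $\f L$ and $[\f{Tg}]$ to $\f T$. At $\f{TR}$ they have length $3$ and join $\f e$ to $\f R$ and $[\f{Te}]$ to $\f T$. The only other edge from one of these four inner faces to an outer face is $\f{gR}$, of length $3$. Paths with two or more edges have length at least $4$. So each bank is the only shortest path in $\Gamma$ from its inner end to $\partial X$. The claim follows from Lemma~\ref{lem:skeleton} as before.

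\smallskip\noindent\textit{Step 3: the boundary has no shortcuts.}
Consider a path in $\Gamma$ between two different outer faces that uses no edge of $\partial X$. If it has fewer than three edges, then it joins $\f L$ to $\f R$ and crosses both strands. So its length is always at least $5$, which is half the length of $\partial X$. A shortest path in a band between boundary points either lies in $\partial X$ or traverses the whole band. By Lemma~\ref{lem:skeleton}, $\partial X$ is isometrically embedded in $X$. No rectangle has two sides on $\partial X$, so $\partial X$ does not turn. Hence a boundary arc of length less than $5$ is the only shortest path between its ends.

\smallskip\noindent\textit{Step 4: gluing.}
Glue two copies of $X$ by $z\mapsto\kappa-z$ for any real $\kappa$. Take a shortest path between the ends of a lane, and replace each excursion into the other copy by a shortest boundary arc. By Step 3 this does not increase the length, so by Step 1 the result is the lane. A lane meets $\partial X$ in length at most $3$, so by Step 3 there were no excursions. Thus lanes are still unique shortest paths.

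The same holds for two lanes that continue one another across the equator. To see this, apply Step 2 to a competing path before its first point and after its last point on the equator. For $\kappa=1+1/N$, every pass of $D$ is a rescaled segment of one of these two kinds. This proves everything except the estimate.

\smallskip\noindent\textit{Step 5: the estimate.}
Choose $\kappa\in[1,2]$, a segment of one of these two kinds, a subsegment $[x,y]$ of it, and a point $z$. These choices form a compact polyhedron. On it, the functions
\[
\Phi=d(x,z)+d(z,y)-d(x,y),\qquad\Psi=d(z,[x,y])
\]
are nonnegative and piecewise linear, since each distance is the minimum of the values of finitely many linear programs. By uniqueness of shortest paths, $\Phi=0$ implies $\Psi=0$. Triangulate the polyhedron so that both functions are affine on each simplex. For some constant $C$ we have $\Psi\leq C\Phi$ at the finitely many vertices, and hence everywhere. Now rescale by $N$.
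\end{proof}

\section{Diagrams that resemble \texorpdfstring{$D$}{D}}\label{sec:close}

In this section $E\colon\T\to S^2$ is a knot diagram parametrized by the same circle as $D$. We assume only that its crossings occur at about the same parameters as those of $D$. Planarity does the rest.

\subsection{Matchings and rings}\label{subsec:rings}

\begin{Definition}
An \emph{$(r,q)$-matching} is a bijection $x\mapsto\hat x$ from a set of crossings of $D$ to a set of crossings of $E$ with the following properties.
\begin{enumerate}
\item The crossings $x=(s,t)$ and $\hat x=(\hat s,\hat t)$ have the same sign, and $|s-\hat s|,|t-\hat t|\leq r$.
\item At most $q$ crossings of $D$ and $E$ together are unmatched.
\end{enumerate}
\end{Definition}

Fix such a matching with $1\leq q\leq r\ll N$. By (a), the strands cross in the same direction at $x$ and at its \emph{partner} $\hat x$. A chord of a cone is \emph{clean} if its parameter interval contains no parameter of an unmatched crossing of $D$ or $E$. All but $2q$ chords of a cone are clean.

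Let $K$ be a cone of radius $J\geq100r$. Choose an index $u\in[J/2,2J/3]$ for which all $k$ chords are clean. They cut out the \emph{ring} $C=\{\max_i\xi_i=u\}$, whose $i$th side lies on the chord of type $i$. Orient $C$ with the core on its left. Replace each side by the arc of $E$ between the partners of its two corners. This gives a closed curve $\hat C$.

An inner chord $b$ of type $i$ crosses the sides $i-1$ and $i+1$ of $C$. Let $\hat b$ be the arc of $E$ between the partners of these two crossings.

\begin{Lemma}\label{lem:ring}
The curve $\hat C$ is simple. Let $\hat K$ be the closed disc on its left.
\begin{enumerate}
\item For every inner chord $b$, the arc $\hat b$ is properly immersed in $\hat K$, with its ends on the same sides of the ring as in $D$.
\item If $E(s)\in\hat K$, then $D(s)\in K$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Each side of $\hat C$ is parametrized within a clean chord, so every crossing on $\hat C$ is matched. A crossing of two sides is thus the partner of a crossing of their chords, that is, a corner. No side crosses itself, since no chord does. So $\hat C$ is simple.

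The same argument shows that $\hat b$ can meet $\hat C$ only at its ends. These do lie on $\hat C$, since their partners are at least $J/4$ from the corners. The arc enters on the left because crossing directions are preserved. This proves (a).

If $E(s)\in\hat C$, then $s$ is a parameter of a side or of a matched crossing on a side. Either way $d(D(s),C)\leq3r$. Call a maximal interval on which $D$ avoids the concentric cone of radius $3J/4$ an \emph{outer interval}. Its image under $E$ misses $\hat C$, so it lies either in $\hat K$ or outside $\hat K$.

An outer interval that prolongs an inner chord lies outside, by (a). A chord of index greater than $7J/8$ crosses more than $q$ such prolongations, and one of these crossings is matched. So the outer interval containing this chord also lies outside. Finally, an outer interval that leaves $K$ must run along a chord from radius $3J/4$ to radius $J$. On the way it crosses more than $q$ chords of index greater than $7J/8$, and again one crossing is matched. Hence it lies outside too. This proves (b).
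\end{proof}

The lemma lets us locate points of $S^2$ in $\Sigma$. For $p\in S^2$, choose $s$ such that $p$ and $E(s)$ lie in a common closed face of $E$. Call $\pi(p)=D(s)$ the \emph{position} of $p$.

If $D(s)$ is in the core of $K$, then $E(s)$ is in the interior of $\hat K$, so every closed face at $E(s)$ lies in $\hat K$. In particular, $p\in\hat K$ whenever $\pi(p)$ is in the core. Using a cone of radius $O(r)$, we see that $d(D(s),D(t))=O(r)$ whenever $E(s)$ and $E(t)$ lie in a common closed face. Together with Lemma~\ref{lem:ring} this gives the following.
\begin{enumerate}[label=(P\arabic*)]
\item The position of $E(s)$ is within $O(r)$ of $D(s)$.
\item Every point of $S^2$ has a neighborhood on which $\pi$ varies by $O(r)$.
\item Let $r\leq\delta\ll N$. A subset of $S^2$ whose positions have diameter at most $\delta$ lies in a disc whose positions have diameter $O(\delta)$.
\end{enumerate}

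\subsection{Crossings measure distance}

\begin{Lemma}\label{lem:distance}
Let $\Pi\subset\T$ be empty or an interval of length $O(N)$. If a path $\gamma$ from $p$ to $p'$ in $S^2$ meets $E(\T\setminus\Pi)$ transversely $\ell=O(N)$ times, then
\[
d(\pi(p),\pi(p'))\leq\ell+O(r).
\]
\end{Lemma}
\begin{proof}
Suppose first that the positions along $\gamma$ stay within $N/1500$ of $\pi(p)$. Take a chart $K$ whose core contains the ball of radius $N/1000$ about $\pi(p)$. Then $\gamma\subset\hat K$.

Within $O(r)$ of each of $\pi(p)$ and $\pi(p')$ there is a crossing of two clean inner chords. Join these crossings by a path $\eta$ along $O(1)$ clean inner chords, and let $\hat\eta$ be the corresponding path in $E$. By (P3), we can close up $\gamma\cup\hat\eta$ to a loop in $\hat K$ using two paths whose positions have diameter $O(r)$.

Discard the chords that come within a suitable $O(r)$ of an end or a corner of $\eta$, and those that overlap $\Pi$. These are $O(r)$ chords. For any other inner chord $b$, the arc $\hat b$ misses the two short paths and meets $\hat\eta$ exactly at the partners of $b\cap\eta$. A loop in a disc crosses a proper arc an even number of times. So if $b$ separates $\pi(p)$ from $\pi(p')$, then $\gamma$ crosses $\hat b$. Counting these chords gives
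\[
\sum_i\bigl|\xi_i(\pi(p))-\xi_i(\pi(p'))\bigr|\leq\ell+O(r).
\]
This is the claim if $k\geq4$, or if both positions are in one quadrant. In the remaining case, cut $\gamma$ at a point whose position is within $O(r)$ of both quadrants and add the two estimates.

In general, use (P2) to cut $\gamma$ into pieces of this kind, each but the last having end positions at least $N/2000$ apart. Each of those pieces uses at least $N/2000-O(r)$ of the $\ell$ crossings. So there are $O(1)$ pieces, and we add their estimates.
\end{proof}

\subsection{Why a rough matching is a sharp one}

The next result prevents errors from accumulating over a long sequence of moves. Its conclusion does not involve $r$.

\begin{Proposition}\label{prop:sharpen}
There is an absolute constant $A\geq1$ with the following property. If $E$ has an $(r,q)$-matching with $1\leq q\leq r\ll N$, then after an orientation-preserving reparametrization of $E$, a restriction of this matching is an $(Aq,Aq)$-matching.
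\end{Proposition}

Lift the parameters to $\R$. Two visits of matched crossings are \emph{inverted} if the corresponding parameters in $E$ come in the opposite order. Inverted visits are at most $2r$ apart. We have to show that there are few inversions. The reason is that two parallel strands keep their order until they cross each other, and their order is forced at the place where they part.

Call a crossing $x$ of $D$ \emph{spoiled} if some unmatched crossing of $D$ or $E$ has its two parameters within $N$ of those of $x$, in either order. By \eqref{eq:few}, there are $O(q)$ spoiled crossings. Chords of charts are shorter than $N$. So if two chords have an unspoiled crossing, then no unmatched crossing joins them.

Let $b\neq b'$ be disjoint inner chords of a chart $K$ that are not joined by an unmatched crossing. Then $\hat b\cap\hat b'=\emptyset$. If $k=2$, let $b'$ be the one of larger index. Define $\phi$ on $K\setminus b'$ to be $0$ on the side of the center and $1$ on the other side. Let $\hat\phi\colon\hat K\setminus\hat b'\to\Z$ be the locally constant function that jumps across $\hat b'$ as $\phi$ jumps across $b'$, and equals $1$ on the side of the ring with the same type as $b'$. It exists even if $\hat b'$ crosses itself. Say that $b$ and $b'$ are \emph{in order} if $\hat\phi(\hat b)=\phi(b)$.

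\begin{Lemma}\label{lem:chords}
In this situation the following hold.
\begin{enumerate}
\item Let $a$ be an inner chord that has an unspoiled crossing with each of $b$ and $b'$, and let $x\in a\cap b$. Then $b$ and $b'$ are in order if and only if $x$ is not inverted along $a$ with any crossing of $a$ and $b'$.
\item If $k\geq5$ and $b,b'$ have types $i-1,i+1$, then they are in order.
\end{enumerate}
\end{Lemma}
\begin{proof}
The chord $a$ crosses the side of the ring that has the type of $b'$. Follow $a$ and $\hat a$ from there. Both functions start at $1$, and they make the same jumps at corresponding crossings. If $k\geq4$ there is one jump, which gives (a). If $k=2$ there is one jump down and one jump up, and $\phi(x)=0$. We have $\hat\phi(\hat x)=0$ exactly when $\hat x$ comes after the jump down and before the jump up. This gives (a) again.

In (b), the arc $\hat b'$ joins the sides $i$ and $i+2$, while $\hat b$ has an end on side $i-2$. Since $k\geq5$, that side is none of $i,i+1,i+2$. So both values are $0$.
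\end{proof}

A \emph{rung} is an arc of $D$ of length at most $2r$ between two visits. Its \emph{rails} are the two strands that cross it at its ends. A rung is \emph{sound} if the crossings at both ends are unspoiled, and \emph{inverted} if its ends are inverted.

If all faces along one side of a rung are quadrilaterals, their opposite edges form another rung of the same length. Repeating this until the row of faces contains a hub gives a \emph{ladder}. There are two cases.
\begin{itemize}
\item A \emph{straddling} rung crosses a side of a block. Its ladder follows this side and reaches a hub within $3N$ steps. We take a direction in which that hub is large.
\item An \emph{interior} rung lies in one block. Its ladder, in either direction, follows a band to the equator. There it meets a hub or continues in another band.
\end{itemize}
In the second case the ladder ends within $2n$ steps, at a large hub. Indeed, the knot crosses the equator in opposite directions at neighboring half-integers. The hubs at $0$ and $N+1$ have different parity, so they lie on opposite sides of the knot. A rail that runs once around the knot thus passes a hub on the side of its rungs.

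Call a ladder \emph{$L$-intact} if no unmatched crossing has its two parameters within $L$ of the parameters of the two rails at one of the rungs.

\begin{Lemma}\label{lem:ladder}
\leavevmode
\begin{enumerate}
\item A sound straddling rung that is more than $N/50$ from all bigons and has an $N$-intact ladder is not inverted.
\item Suppose that an interior rung has a $5N$-intact ladder. If the rung is sound, it is not inverted. If it is within $N/50$ of a bigon, the chords of its rails in the chart of that bigon are in order.
\end{enumerate}
\end{Lemma}
\begin{proof}
Intactness lets us apply Lemma~\ref{lem:chords} to the chords of the rails in every chart along the ladder. We work backwards from the large hub at its end. Sound rungs near that hub are not inverted, by both parts of Lemma~\ref{lem:chords}.

Consecutive sound rungs are $O(q)$ steps apart. Unless the earlier one is within $N/50$ of a bigon, they lie in the core of a chart with $k\geq4$. By Lemma~\ref{lem:chords}(a), either both or neither is inverted. This proves (a), since that ladder stays away from the bigons.

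For (b), it remains to pass a bigon. Suppose that a rung is within $N/50$ of a bigon and that no later sound rung is inverted. Its rails lie on chords $b,b'$ of the same type in the chart of the bigon. Let $b'$ have the larger index. As the ladder leaves the bigon, it has a rung on each transverse chord $a$ of index between $N/20$ and $N/15$. Choose $a$ so that its four crossings with $b$ and $b'$ are unspoiled, and let $x$ be the end of this rung on $b$.

Two arcs of $a$ lead from $x$ to $b'$. One is the rung of our ladder, which is not inverted. If the other is longer than $2r$, its ends are not inverted either. Otherwise it is a sound straddling rung. The rails of its ladder stay within parameter distance $4N$ of our rails, so that ladder is $N$-intact and (a) applies. By Lemma~\ref{lem:chords}(a), the chords $b$ and $b'$ are in order, and no sound rung between them is inverted.
\end{proof}

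\begin{proof}[Proof of Proposition~\ref{prop:sharpen}]
Restrict the matching to the unspoiled crossings. This leaves $O(q)$ crossings unmatched. Fix a visit $s$ of an unspoiled crossing. We claim that it is an end of only $O(q)$ inverted sound rungs.

We first count the rungs at $s$ whose ladders are not $5N$-intact. Fix a direction for the ladders, so that they share the rail through $D(s)$. Also fix a crossing left unmatched by the original matching, with an order $t_1,t_2$ of its parameters. The shared rail is within $5N$ of $t_1$ during at most two intervals of steps, each of length at most $10N$. Let $u_0$ be the first step of one of them.

Any ladder that fails during this interval has a rung at step $u_0$, and there its other rail is within $15N$ of $t_2$. These rungs start at one visit and have different other ends. By \eqref{eq:few} there are $O(1)$ of them. Altogether, $O(q)$ rungs at $s$ have ladders that are not $5N$-intact.

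Lemma~\ref{lem:ladder} now proves the claim, except for straddling rungs within $N/50$ of a bigon. At most one of these has both rails on the same chord. For each of the others, move the far end to the second crossing of the same two chords. This gives a shorter, interior rung at $s$, and different rungs give different interior rungs. If its ladder is $5N$-intact, the argument for Lemma~\ref{lem:ladder}(b) puts the two rail chords in order. Then the straddling rung is not inverted. The claim follows.

List the lifted visits of unspoiled crossings as $\dots<s_0<s_1<\dots$, with corresponding parameters $\hat s_i$ in $E$. Put
\[
\tau(i)=i+\#\{j>i\mid\hat s_j<\hat s_i\}-\#\{j<i\mid\hat s_j>\hat s_i\}.
\]
This numbers the $\hat s_i$ consecutively in increasing order, and is compatible with the period. By the claim, $\tau(i)=i+O(q)$. Only $O(q)$ visits per period are missing from the list, so $s_{\tau(i)}=s_i+O(q)$. Reparametrize $E$ so that $\hat s_i$ becomes $s_{\tau(i)}$.
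\end{proof}

\section{Why the crossings never disappear}\label{sec:count}

A matching leaves a few crossings unaccounted for, and their number must not grow from move to move. We control it by attaching a local linking number to each crossing of $D$.

\subsection{A signed count for each crossing}

For $\rho>0$ put
\[
Z_\rho=\{(s,t)\in\T^2\mid d(D(s),D(t))<\rho\}.
\]
For a crossing $x$ of $D$, let $\Omega_\rho(x)$ be the connected component of $Z_\rho$ that contains $x$.

\begin{Lemma}\label{lem:components}
Let $\rho\leq N/1000$. The components $\Omega_\rho(x)$ are pairwise distinct, have diameter at most $4\rho$, and miss the diagonal.
\end{Lemma}
\begin{proof}
Take a chart with $x$ in its core, and work in the product of the parameter intervals of the two chords through $x$. These intervals are disjoint. If $k\geq4$, the distance formula in Section~\ref{subsec:charts} shows that moving the two parameters of $x$ by $u$ and $v$ gives points at distance $|u|+|v|$, as long as this is at most $\rho$. So $\Omega_\rho(x)$ is an $\ell^1$-ball of radius $\rho$.

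If $k=2$, the chords are the images of two perpendicular lines in $[-J,J]^2/\pm1$. We get two such balls, one for each crossing of the chords, and they may overlap. But at the second crossing the other chord is on top. As an ordered pair, that crossing lies in the transposed product, so it is not in $\Omega_\rho(x)$.
\end{proof}

For a parametrized diagram $E$, define
\[
\lambda_\rho(E,x)=\text{the sum of the signs of the crossings of $E$ that lie in $\Omega_\rho(x)$}.
\]
By the lemma, $\lambda_\rho(D,x)=\operatorname{sign}(x)$.

\subsection{One move}

\begin{Proposition}\label{prop:move}
There is an absolute constant $B>2$ with the following property. Let $1\leq r\ll N$, and let $E$ have an $(r,r)$-matching. Let $E'$ arise from $E$ by a pass move, a disc move of width at most $r$, or a crossing change, and assume that $c(E')\leq n+r$. Then $E'$ has a parametrization for which the following hold.
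\begin{enumerate}
\item Every crossing of $E'$ lies in $Z_{Br}$.
\item For each $\rho$ with $Br\leq\rho\leq N/1000$, we have $\lambda_\rho(E',x)=\lambda_\rho(E,x)$ for all $x$, with at most two exceptions if the move is a crossing change.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $\pi$ be the position map of $E$. By (P1), the crossings of $E$ lie in $Z_{O(r)}$. A crossing change replaces a pair $(s,t)$ by $(t,s)$, so it affects at most two components. Two cases remain.

\smallskip\noindent\textit{A pass move.}
Say that we reroute an overpass $E(\Pi)$, where $\Pi=[s_0,s_1]$. Underpasses are treated in the same way. Every undercrossing of $D$ with parameter in $[s_0+r,s_1-r]$ is unmatched, and undercrossings of $D$ come in sequences of length at least $2N$. So after $O(r)$ is trimmed from its ends, $\Pi$ is empty or lies in one pass of $D$. Hence Proposition~\ref{prop:taut} applies to $\Pi$ up to errors $O(r)$.

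The old arc has $s_1-s_0+O(r)$ crossings. Since $c(E)\geq n-r$ and $c(E')\leq n+r$, the new arc has at most $s_1-s_0+O(r)$ crossings. It has at least $s_1-s_0-O(r)$, by Lemma~\ref{lem:distance} and Proposition~\ref{prop:taut}. Parametrize it by $\Pi$ with its crossings equally spaced, and keep all other parameters. For $s\in\Pi$ and $z=\pi(E'(s))$, Lemma~\ref{lem:distance} gives
\[
d(D(s_0),z)\leq s-s_0+O(r),\qquad d(z,D(s_1))\leq s_1-s+O(r).
\]
By Proposition~\ref{prop:taut}, $z$ is within $O(r)$ of a point of $D(\Pi)$. The two inequalities then place $z$ within $O(r)$ of $D(s)$. Together with (P1), this proves (a).

For (b), divide $\Pi$ into intervals of length at most one. At each division point $s$, use (P3) to join $E(s)$ to $E'(s)$ by a path with positions within $O(r)$ of $D(s)$. Take constant paths at $s_0$ and $s_1$. Use (P3) again to fill in the resulting loops. We get a homotopy $F\colon\Pi\times[0,1]\to S^2$ from the old arc to the new one, with fixed ends, such that
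\[
d\bigl(\pi(F(s,\theta)),D(s)\bigr)=O(r).
\]
Consider the solutions $(s,\theta,t)$ of $F(s,\theta)=E(t)$ with $t$ outside the interior of $\Pi$. They all have $(s,t)\in Z_{O(r)}$. If $s\in\partial\Pi$, then $t=s$. If $t\in\partial\Pi$, then $|s-t|=O(r)$ by Proposition~\ref{prop:taut}. For $B$ large, both kinds of boundary solution lie over the component of $Z_\rho$ that contains the diagonal.

After a small perturbation, the solutions over $\Omega_\rho(x)$ therefore form a compact oriented one-manifold with boundary only at $\theta=0$ and $\theta=1$. Its boundary points are the crossings of the old and the new arc in $\Omega_\rho(x)$. Both arcs are on top, so the signs of these crossings are their intersection signs. The two signed counts agree, which proves (b).

\smallskip\noindent\textit{A disc move.}
Let $\Delta$ be the disc. By Lemma~\ref{lem:distance} and (P3), $\partial\Delta$ lies in a disc whose positions have diameter $O(r)$. That disc contains $O(r^2)$ crossings, which is less than a third of all crossings. It contains one side of $\partial\Delta$, and by the definition of a disc move this side is $\Delta$.

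Parametrize each new arc in $\Delta$ by the interval of the old arc it replaces. The product of any two of these intervals is a connected subset of $Z_{O(r)}$. This proves (a). Self-crossings of an arc lie in the component of the diagonal, so they are not counted. For two different arcs of a tangle, the signed number of times the first passes over the second is an isotopy invariant. This proves (b).
\end{proof}

\subsection{Any number of moves}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho\leq N/1000$ be a fixed multiple of $N$, so small that Proposition~\ref{prop:sharpen} applies to $(4\rho,q)$-matchings. Put $r=8Am$, and choose $\varepsilon$ so that $r/\rho$ is below a sufficiently small absolute constant.

We show by induction that each diagram $E$ of the sequence has a parametrization with the following properties, where $j$ is the number of crossing changes made so far.
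\begin{enumerate}[label=(I\arabic*)]
\item The diagram $E$ has an $(r,r)$-matching.
\item We have $\lambda_\rho(E,x)=\operatorname{sign}(x)$ for all but at most $2j$ crossings $x$ of $D$.
\end{enumerate}
By Lemma~\ref{lem:components}, (I2) implies $c(E)\geq n-2j$, as required.

Both properties hold for $D$. A connected summand of $E_0$ has at most $m$ crossings, and we parametrize it within a short interval between two visits. Its crossings then lie in the component of the diagonal, so both properties hold for $E_0$.

Assume them for $E$, and let $E'$ be the next diagram, parametrized by Proposition~\ref{prop:move}. Then (I2) holds for $E'$. We restore (I1) by a reparametrization, and then check that this keeps (I2).

Match $x$ with a crossing of $E'$ if that crossing is the only one in $\Omega_\rho(x)$ and has the sign of $x$. At least $n-2m$ components have the correct signed count. Each of these contains one crossing or at least three. Since $c(E')\leq n+m$, at most $3m/2$ of them contain three or more. So at most $7m/2$ crossings of $D$ and at most $9m/2$ crossings of $E'$ are unmatched. This is a $(4\rho,8m)$-matching. By Proposition~\ref{prop:sharpen}, a restriction of it becomes an $(r,r)$-matching after a reparametrization $\psi$. This gives (I1).

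We claim that $\psi$ moves every parameter by $O(r)$. By (I1) for $E$, we have $\lambda_{Br}(E,x)=\operatorname{sign}(x)$ for all but $O(r)$ crossings $x$. By Proposition~\ref{prop:move}(b), the same holds for $E'$. For such an $x$, the diagram $E'$ has a crossing in $\Omega_{Br}(x)\subset\Omega_\rho(x)$. If $x$ is matched in the new matching, this crossing must be its partner.

Thus, for all but $O(r)$ crossings $x$, the parameters of the new partner are within $O(r)$ of those of $x$ both before and after applying $\psi$. These parameters come within $O(r)$ of every point of $\T$. As $\psi$ preserves cyclic order, the claim follows.

The crossings of $E'$ lie in $Z_{Br}$, and $r$ is small compared with $\rho$. Moving their parameters by $O(r)$ therefore keeps each in its component of $Z_\rho$. So (I2) still holds after applying $\psi$, and the induction is complete.
\end{proof}

\end{document}
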